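\documentclass[11pt]{article}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cl}[1]{\mathsf{#1}}

\title{Sample Average Approximation Can Make\\ Convex Chance Constrained Programs NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sample average approximation (SAA) of a chance constrained program is known to be NP-hard when an adversary picks the scenarios. We show that sampling alone can create this hardness. For every fixed rational risk level, we construct joint linear chance constrained programs in $d$ variables, with independent uniform random entries, that are equivalent to linear programs. Given $S$ i.i.d.\ scenarios, with $S$ between a constant multiple of $d$ and any polynomial in $d$, no randomized polynomial-time algorithm approximates the SAA optimal value within $c\sqrt{d/S}$, for some constant $c>0$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This order is optimal on these instances. For standard normal entries and a log-concave satisfaction probability, the same holds with accuracy $c(d/S)^{2/3}$. We also obtain the order $\sqrt{d/S}$ for random right-hand sides and for a single linear constraint, both under explicit laws that are not log-concave, and for a single Gaussian constraint at risk level $1/2$. In each case, lower bounds with polynomial-size certificates cannot guarantee this accuracy either, unless the polynomial hierarchy collapses.
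\end{abstract}

\section{Introduction}

A chance constrained program asks for the cheapest decision that withstands a random disturbance with prescribed probability. It takes the form
\begin{equation}\label{p:true}
v^*=\min_{x\in\X}\bigl\{f(x):\ p(x):=\Pr\{g(x,\xi)\le0\}\ge1-\alpha\bigr\},
\end{equation}
where $\X\subseteq\R^d$, $\xi$ is a random vector, and $\alpha\in(0,1)$ is the risk level. A standard approach draws i.i.d.\ scenarios $\xi^1,\dots,\xi^S$ and solves the sample average approximation (SAA)
\begin{equation}\label{p:saa}
v_S=\min_{x\in\X}\Bigl\{f(x):\ p_S(x):=\frac1S\sum_{s=1}^S\ind\{g(x,\xi^s)\le0\}\ge1-\alpha\Bigr\}.
\end{equation}

Li, Jiang, and Jiang~\cite{LJJ} recently developed penalty based difference of convex (DC) algorithms for Problem~\eqref{p:saa}. Their convergence guarantees concern stationarity. In their experiments, the lifted algorithm quickly comes close to the best mixed-integer solution, but a small difference remains, and the mixed-integer solver often fails to close its own gap. Is such a gap unavoidable?

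The usual answer is that Problem~\eqref{p:saa} is NP-hard. However, the known proofs encode a combinatorial problem in carefully chosen scenarios, whereas the scenarios of an SAA are random. Moreover, $p_S$ converges uniformly to $p$. When Problem~\eqref{p:true} is convex and $S$ is large, Problem~\eqref{p:saa} is thus a small random perturbation of a convex program, and one may hope to solve it efficiently. We show that this hope fails in general, even in the following setting.

\begin{assumption}\label{ass:poly}
The set $\X$ is a polytope, $f$ is linear, and $g=\max_{i\in[I]}h_i$, where each $h_i(x,\xi)$ is affine in $x$ for fixed $\xi$ and affine in $\xi$ for fixed $x$. All deterministic data are rational.
\end{assumption}

\begin{assumption}\label{ass:sample}
The data $\X,f,g$ and the law of $\xi$ are fixed before the scenarios are drawn. They may depend on the number $S$. The risk level $\alpha$ is a fixed rational number, and $d$ is part of the input.
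\end{assumption}

Assumption~\ref{ass:poly} falls within the polyhedral setting of~\cite{LJJ}. The constraint is called \emph{single} when $I=1$ and \emph{joint} otherwise. Only our joint Gaussian instances depend on $S$.

\subsection{Relevant Literature}

\noindent\textbf{Sampled Chance Constraints.}
Conditions for convexity of Problem~\eqref{p:true} go back to Kataoka~\cite{Kataoka} and Pr\'ekopa~\cite{Prekopa}. Convergence of the SAA was established in~\cite{LA,PAS}. Heuristic and local methods include ALSO-X~\cite{JX} and the DC algorithms of~\cite{CLP,WJKB,LJJ}. The closest precursor of our results is the observation that sampling destroys convexity and creates spurious local minimizers. See Pe\~na-Ordieres, Luedtke, and W\"achter~\cite{PLW}, and Kannan and Luedtke~\cite{KL}, who build on an example of~\cite{CWZ}. These examples show that local methods can stall, but they do not restrict other algorithms.

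\smallskip
\noindent\textbf{Computational Hardness.}
With arbitrary scenarios, Problem~\eqref{p:saa} is NP-hard for random right-hand sides~\cite{LAN}, for a single covering constraint~\cite{QADW}, and for value-at-risk portfolio selection~\cite{BR}. Related worst-case lower bounds appear in~\cite{AK,MOP}. One can sample from the finite distributions in these constructions, but then the true problem is already hard. Likewise, the results of~\cite{BV,BRS} show that certain hard problems remain hard after a random perturbation. Here the unperturbed problem is convex and has an explicit solution. We know of no earlier hardness result for the SAA of such a problem.

Our reductions start from the gap versions of independent set~\cite{KMS1,KMS2,Hastad,Zuckerman} and label cover~\cite{ALMSS,Raz}. Two further ideas are borrowed. Gaussian comparison for Boolean combinations of function classes is used by Bartlett and Mendelson~\cite{BM}. Encoding two-prover games in quadratic or norm maximization follows Bellare and Rogaway~\cite{BeR} and Brieden~\cite{Brieden}.

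\subsection{Summary of Contributions}

Table~\ref{tab:classes} defines five classes of instances and an accuracy $r=r(d,S)$ for each. In the class $\cl G$, Problem~\eqref{p:true} is convex. In the other four, it is a linear program.

\begin{table}[ht]
\centering\small
\caption{The instance classes. All satisfy Assumptions~\ref{ass:poly} and~\ref{ass:sample}.}
\label{tab:classes}
\begin{tabular}{clllcc}
\toprule
Class & Law of $\xi$ & Constraint & True problem & $\alpha$ & $r(d,S)$\\
\midrule
$\cl U$ & uniform on a cube & joint & $p$ affine on $\X$ & any & $(d/S)^{1/2}$\\
$\cl G$ & standard normal & joint & $p$ log-concave on $\X$ & any & $(d/S)^{2/3}$\\
$\cl R$ & mixture (Section~\ref{sec:mixture}) & random right-hand side & $p$ affine on $\X$ & any & $(d/S)^{1/2}$\\
$\cl L$ & mixture (Section~\ref{sec:mixture}) & single & $p$ affine on $\X$ & any & $(d/S)^{1/2}$\\
$\cl M$ & standard normal & single & polyhedral & $1/2$ & $(d/S)^{1/2}$\\
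\bottomrule
\end{tabular}
\end{table}

For polynomially bounded sample sizes $S\ge Kd$, with $K$ a sufficiently large constant, we prove the following.
\begin{itemize}
\item[(i)] In each class, approximating $v_S$ within $cr$ is NP-hard under randomized reductions, for some constant $c>0$ (Theorem~\ref{thm:main}). In particular, solving the SAA exactly is hard. The algorithm may know the law of $\xi$ and the solution of the true problem, and it may fail on a third of the samples.
\item[(ii)] The order of $r$ is optimal on the instances we construct. There, a point obtained from the true solution by sorting has error $O(r)$ with probability at least $0.9$.
\item[(iii)] Unless the polynomial hierarchy collapses, no efficiently checkable lower bound can guarantee accuracy $cr$. This includes bounds from branch-and-cut proofs of polynomial size.
\item[(iv)] In the first four classes, it is hard to recover any fixed fraction of the improvement that the SAA optimum makes over the point in (ii), with $K$ depending on the fraction. For $S\ge d^3$, even a fraction $d^{-1/2+\varepsilon}$ is hard to recover (Theorem~\ref{thm:ratio}).
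\end{itemize}
The results do not cover log-concave right-hand sides or a single Gaussian constraint with $\alpha<1/2$.

The mechanism is as follows. Slide an interval along the support of a uniform variable. Its probability stays constant, but the number of sample points it contains performs a random walk. The best position gains an amount proportional to the square root of the available range. Linear rows can make this range proportional to $1/b_i$, where $b_i$ is a decision variable. The SAA therefore rewards the \emph{convex} function $\sum_i b_i^{-1/2}$, which the true problem does not see. Maximizing this reward over a polytope is hard.

\smallskip
\noindent\textbf{Organization.}
Section~\ref{sec:instances} builds convex instances from a graph. Section~\ref{sec:value} relates their SAA values to the independence number. Section~\ref{sec:median} treats a single Gaussian constraint. Section~\ref{sec:hardness} proves the hardness theorems, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{sec:prelim} states the published results that we use.

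\smallskip
\noindent\textbf{Notation.}
We write $[n]=\{1,\dots,n\}$ and $[a]_+=\max\{a,0\}$. The norm $\|\cdot\|$ is Euclidean. The standard normal density and distribution function are $\phi$ and $\Phi$. The law of $\xi$ is $P$ and the empirical law is $P_S$. We set $\chi(x)=\ind\{g(x,\cdot)\le0\}$ and
\[
Z(x)=(P_S-P)\chi(x)=p_S(x)-p(x).
\]
Unless stated otherwise, $c,C,K$ are positive constants depending only on $\alpha$, and they may change between occurrences. We write $a\asymp b$ when $cb\le a\le Cb$.

\section{Convex Instances from Graphs}\label{sec:instances}

Throughout this section and the next, $G$ is a graph on $[n]$ with $n\ge4$, and $J$ is a maximum independent set, of size $k$. We first isolate the properties that the analysis needs and then realize them in four classes.

\subsection{Window Instances}

Our instances have variables $x=(\tau,w)$, domain $\X=[-T,T]\times\W$, and objective $f(x)=\tau$. There are numbers $0<\ell\le t$, a map $u:\W\to[0,2\ell]^{2n}$, and a random vector $(\zeta_0,\dots,\zeta_{2n})$ determined by $\xi$, such that
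\begin{equation}\label{eq:window}
g(x,\xi)\le0\quad\Longleftrightarrow\quad
\zeta_0\le\tau\ \text{ and }\ |\zeta_j-u_j(w)|\le t\ \text{ for all }j\in[2n].
\end{equation}
We call $[u-t,u+t]$ the window at $u$. For $0\le u\le2\ell$, it contains the \emph{core} $[2\ell-t,t]$. Its symmetric difference with the window at $0$ is
\[
\Lambda(u)=[-t,u-t)\cup(t,t+u].
\]

\begin{definition}\label{def:window}
An instance of the form~\eqref{eq:window} is a \emph{window instance} for $(G,S)$, with parameter $\lambda\in(0,1]$ and reference point $w^\circ\in\W$, if the following hold for constants $c_0\in(0,1]$ and $C_0$ depending only on $\alpha$. Put $q=c_0\lambda/n$.
\begin{itemize}
\item[(W1)] For every $w\in\W$, at most $2k$ coordinates of $u(w)$ exceed $4\ell/n$. For every $\sigma\in\{0,1\}^J$, there is $w^\sigma\in\W$ with $u_i(w^\sigma)=\sigma_i\ell$ for all $i\in J$.
\item[(W2)] The function $a(\tau):=p(\tau,w^\circ)$ satisfies $p(\tau,w)\le a(\tau)$ on $\X$, and $a(\tau^*)=1-\alpha$ for some $\tau^*$. The interval $[\tau^*-c_0,\tau^*+c_0]$ lies in $[-T,T]$. On this interval, $c_0\le a'\le C_0$ and $\zeta_0$ has a density bounded by $C_0$.
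\item[(W3)] For $j\in[2n]$ and $0\le u\le2\ell$,
\[
\Pr\{\zeta_j\in\Lambda(u)\mid\zeta_0\}\le C_0\lambda u/(n\ell).
\]
For $i\in[n]$, let $D_i$ be the event that $\zeta_0\le\tau^*$ and $\zeta_j$ lies in the core for all $j\in[2n]\setminus\{i\}$. Both
\[
E_i^0:=D_i\cap\{-t\le\zeta_i<\ell-t\}\quad\text{and}\quad E_i^1:=D_i\cap\{t<\zeta_i\le t+\ell\}
\]
have probability at least $q$.
\item[(W4)] We have $Sq\ge1$, and $p(\tau,w^\sigma)\ge a(\tau)-\frac k8\sqrt{q/S}$ for all $\tau$ and $\sigma$.
\end{itemize}
\end{definition}

By (W2), the point $(\tau^*,w^\circ)$ solves Problem~\eqref{p:true}. Condition (W2) also fixes the scale of the objective: a small change in the risk level changes $v^*$ by an amount of the same order.

\subsection{Uniform and Gaussian Scenarios}

Let $w=(b,y)\in\R^n\times\R^n$, so that $d=2n+1$, and define
\begin{equation}\label{eq:W}
\W=\bigl\{(b,y):\ 1/n\le b_i\le1,\ \ 0\le y_i\le\ell/n\ \ (i\in[n]),\quad b_i+b_j\ge1\ \text{for every edge }ij\bigr\}.
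\end{equation}
The entries of $\xi=(\xi_0,\dots,\xi_{2n})$ are i.i.d. The joint constraint consists of the $4n+1$ linear inequalities
\begin{equation}\label{eq:rows}
\xi_0\le\tau,\qquad |b_i\xi_i-y_i|\le tb_i,\qquad |b_i\xi_{n+i}-2\ell/n|\le tb_i\qquad(i\in[n]).
\end{equation}
The last group of rows serves to make the Gaussian problem convex. System~\eqref{eq:rows} has the form~\eqref{eq:window} with
\[
\zeta=\xi,\qquad u_i=y_i/b_i,\qquad u_{n+i}=2\ell/(nb_i).
\]
The reference point $w^\circ$ has $b_i=1$ and $y_i=0$ for all $i$.

Condition (W1) holds for every choice of $t$ and $\ell$. Indeed, the vertices with $b_i<1/2$ form an independent set, and all other vertices have $u_i,u_{n+i}\le4\ell/n$. For $w^\sigma$, take $(b_i,y_i)=(1/n,\sigma_i\ell/n)$ on $J$ and $(b_i,y_i)=(1,0)$ elsewhere.

In both cases below, an entry lies in the core with probability at least $1-\alpha/(8n)$. Let $F$ be the distribution function of $\xi_0$. Then $a=\Pi F$ for a number $\Pi\in[1-\alpha/4,1]$, and hence
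\begin{equation}\label{eq:common}
1-\alpha\le F(\tau^*)\le\frac{1-\alpha}{1-\alpha/4}<1,\qquad \Pr(D_i)\ge(1-\alpha)(1-\alpha/4).
\end{equation}

\begin{proposition}\label{prop:uniform}
Let the entries be uniform on $[-1,1]$, and set $T=1$, $t=1-\alpha/(16n)$, and $\ell=\alpha/(32n)$. Then $p$ is affine on $\X$. For $S\ge Kn$, \eqref{eq:W}--\eqref{eq:rows} define a window instance with $\lambda=1$.
\end{proposition}

\begin{proof}
Since $t+2\ell=1$, every window lies in $[-1,1]$ and has probability $t$. Thus $p(\tau,w)=t^{2n}(1+\tau)/2$. The core has probability $t-\ell\ge1-\alpha/(8n)$, and each of the two intervals of $\Lambda(u)$ has probability $u/2$. Conditions (W2) and (W3) follow from~\eqref{eq:common} and independence. Condition (W4) holds for $S\ge n/c_0$, because $p$ does not depend on $w$.
\end{proof}

\begin{proposition}\label{prop:gauss}
Let the entries be standard normal and let $S\ge Kn$. One can compute rational $T,t,\ell$ in polynomial time such that $p$ is log-concave on $\X$ and \eqref{eq:W}--\eqref{eq:rows} define a window instance with $\lambda\asymp(n/S)^{1/3}$.
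\end{proposition}

\begin{proof}
By bisection, choose $t$ with $\alpha/(32n)\le\Pr\{|\xi_1|>t\}\le\alpha/(16n)$. Then $t\ge1$, and the bounds $\phi(t)/(2t)\le1-\Phi(t)\le\phi(t)/t$ give
\begin{equation}\label{eq:mills}
\alpha/(64n)\le\phi(t)/t\le\alpha/(16n).
\end{equation}
Put $\ell=\lambda/t$, where $\lambda\le1/100$ is chosen below. For $|u|\le2\ell$, both $\phi(t+u)/\phi(t)$ and $(t+u)\phi(t+u)/(t\phi(t))$ lie in $[0.95,1.05]$. Hence each interval of $\Lambda(u)$ has probability $\asymp u\phi(t)\asymp\lambda u/(n\ell)$, and the core has probability at least $1-\alpha/(8n)$. With~\eqref{eq:common}, this proves (W3), with constants independent of $\lambda$.

\smallskip
\noindent\textbf{Log-concavity.} Let $\pi(u)=\Phi(u+t)-\Phi(u-t)$ and $\psi=-\log\pi$. These functions are even, and
\[
-\pi''(u)=(t+u)\phi(t+u)+(t-u)\phi(t-u).
\]
On $[0,2\ell]$ we therefore have $1.9\,t\phi(t)\le-\pi''\le2.1\,t\phi(t)$, $|\pi'|\le0.05\,\phi(t)$, and $7/8\le\pi\le1$. Since $\psi''=-\pi''/\pi+(\pi'/\pi)^2$, it follows that
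\begin{equation}\label{eq:curv}
\kappa\le\psi''(u)\le2\kappa,\qquad 0\le\psi'(u)\le2\kappa u,\qquad\text{where }\kappa:=\tfrac32t\phi(t).
\end{equation}
Now $\log p=\log\Phi(\tau)-\sum_iH(b_i,y_i)$, where $H(b,y)=\psi(u)+\psi(\bar u)$ with $u=y/b$ and $\bar u=2\ell/(nb)\ge2u$. Differentiate along a line with direction $(\dot b,\dot y)$. Then $\ddot u=-2\dot u\dot b/b$, so
\[
\frac{d^2}{ds^2}\psi(u)=\psi''(u)\dot u^2-2\psi'(u)\dot u\,\frac{\dot b}{b}
\ \ge\ -\frac{\psi'(u)^2}{\psi''(u)}\frac{\dot b^2}{b^2}\ \ge\ -4\kappa u^2\frac{\dot b^2}{b^2}.
\]
On the other hand,
\[
\frac{d^2}{ds^2}\psi(\bar u)=\bigl(\psi''(\bar u)\bar u^2+2\psi'(\bar u)\bar u\bigr)\frac{\dot b^2}{b^2}\ \ge\ 4\kappa u^2\frac{\dot b^2}{b^2}.
\]
Thus $H$ is convex and $p$ is log-concave. Moreover, $H$ is minimized at $(1,0)$. With~\eqref{eq:common}, this proves (W2) for a large integer $T=T(\alpha)$, again with constants independent of $\lambda$.

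\smallskip
\noindent\textbf{Choice of $\lambda$.} By~\eqref{eq:curv} and~\eqref{eq:mills},
\[
a(\tau)-p(\tau,w^\sigma)\le k\bigl(\psi(\ell)+\psi(2\ell)-2\psi(0)\bigr)\le5k\kappa\ell^2\le k\lambda^2/n.
\]
The last quantity is at most $\frac k8\sqrt{q/S}$ when $\lambda^3\le c_0n/(64S)$. Choose a rational $\lambda$ between $\frac18(c_0n/S)^{1/3}$ and $\frac14(c_0n/S)^{1/3}$. For $S\ge Kn$, we also have $\lambda\le1/100$ and $Sq\ge1$. This proves (W4).
\end{proof}

\subsection{Random Right-Hand Sides and a Single Constraint}\label{sec:mixture}

A different law gives the same structure with simpler rows. Let $T=1$, $w^\circ=0$, and
\[
\W=\{w\in[0,1]^n:\ w_i+w_j\le1\text{ for every edge }ij\},
\]
so that $d=n+1$. Put $\beta=\min\{\alpha,1-\alpha\}$. A scenario imposes exactly one inequality, chosen as follows.
\begin{itemize}
\item With probability $1-\beta$, it imposes $\tau\ge V$, where $V$ is uniform on $[-1,1]$.
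\item For each $i\in[n]$, it imposes $w_i\ge V$ with probability $\beta/(2n)$ and $w_i\le V$ with probability $\beta/(2n)$. Here $V$ is uniform on $(1/2,1)$.
\end{itemize}
Letting $\xi$ be the coefficient vector of this inequality gives a single linear chance constraint (class $\cl L$). Alternatively, keep all $2n+1$ rows, and give the unselected ones the redundant bounds $\tau\ge-1$, $w_i\ge0$, and $w_i\le1$. This gives a joint constraint in which only the right-hand side is random (class $\cl R$).

\begin{proposition}\label{prop:mixture}
For this instance, $p$ is affine on $\X$. For $S\ge Kn$, it is a window instance with $\lambda=1$.
\end{proposition}

\begin{proof}
Since $\Pr\{V\le w_i\}+\Pr\{V\ge w_i\}=1$, we have $p(\tau,w)=(1-\beta)(1+\tau)/2+\beta/2$. As $\beta/2<1-\alpha<1-\beta/2$, the number $\tau^*$ lies in $(-1,1)$ and depends only on $\alpha$.

Take $t=2$, $\ell=1$, $u_i=[2w_i-1]_+$, and $u_{n+i}=0$. Define $\zeta$ by changing one entry of $(-1,0,\dots,0)$. For the three types of inequality, set $\zeta_0=V$, $\zeta_i=2V+1$, and $\zeta_i=2V-3$, respectively. Then~\eqref{eq:window} holds.

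The vertices with $u_i>0$ form an independent set. Taking $w^\sigma$ equal to $\sigma$ on $J$ and zero elsewhere proves (W1). We have $\Pr\{\zeta_j\in\Lambda(u)\mid\zeta_0\}\le u/n$ and $\Pr(E_i^0)=\Pr(E_i^1)=\beta/(2n)$, which proves (W3). Conditions (W2) and (W4) follow from the formula for $p$ and the fact that $\zeta_0$ has a constant density on $(-1,1)$.
\end{proof}

\section{The Optimal Value of the Sampled Problem}\label{sec:value}

We now show that the SAA of a window instance reflects the independence number, although the true optimal value does not. Define
\[
v_S^\circ=\min\{\tau\in[-T,T]:\ p_S(\tau,w^\circ)\ge1-\alpha\},\qquad \rho=\sqrt{\lambda n/S}.
\]
The value $v_S^\circ$ results from keeping the true solution $w^\circ$ and adjusting only $\tau$. It is found by sorting. In each construction of Section~\ref{sec:instances}, $\rho\asymp r(d,S)$.

\subsection{Upper and Lower Bounds on the Fluctuations}

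Write $Z^\circ=Z(\tau^*,w^\circ)$. The first lemma limits what any decision can gain from the sample.

\begin{lemma}\label{lem:upper}
For a window instance and $0<h\le c_0$,
\begin{align}
\E\sup_{w\in\W}|Z(\tau^*,w)-Z^\circ|&\le C\rho\sqrt{k/n},\label{eq:upper}\\
\E\sup_{w\in\W,\ |\tau-\tau^*|\le h}|Z(\tau,w)-Z(\tau^*,w)|&\le C\sqrt h\,\bigl(S^{-1/2}+\rho\bigr).\label{eq:remainder}
\end{align}
\end{lemma}

\begin{proof}
Let $N_j(u)$ count the scenarios with $\zeta_j\in\Lambda(u)$. The sets $\Lambda(u)$ are nested. Hence the number of scenarios on which $\chi(\tau^*,w)$ and $\chi(\tau^*,w')$ differ is at most
\[
\sum_{j=1}^{2n}\bigl|N_j(u_j(w))-N_j(u_j(w'))\bigr|.
\]
Let $B_0,\dots,B_{2n}$ be independent standard Brownian motions, independent of the sample. Given the sample, the displayed sum is the variance of $Y(w)-Y(w')$, where
\[
Y(w)=\sum_{j=1}^{2n}B_j\bigl(N_j(u_j(w))\bigr).
\]
By Lemma~\ref{lem:tools}(a), the left side of~\eqref{eq:upper} is at most $(6/S)\,\E\sup_wY(w)$.

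Let $M_j(u)\ge0$ be the maximum of $B_j$ on $[0,N_j(u)]$. The reflection principle and (W3) give
\[
\E M_j(u)^2=\E N_j(u)\le C_0\lambda Su/(n\ell).
\]
By (W1) and the Cauchy--Schwarz inequality,
\[
\sup_wY(w)\le\sum_jM_j(4\ell/n)+\sqrt{2k}\,\Bigl(\sum_jM_j(2\ell)^2\Bigr)^{1/2}.
\]
The right side has expectation at most $4\sqrt{C_0\lambda S}+\sqrt{8kC_0\lambda S}$. Since $k\ge1$, this proves~\eqref{eq:upper}.

For~\eqref{eq:remainder}, consider the functions $\chi(\tau,w)-\chi(\tau^*,w)$. They vanish unless $|\zeta_0-\tau^*|\le h$. On a fixed scenario, their values all lie in $\{0,1\}$ or all lie in $\{0,-1\}$. Let $N_j^h(u)$ count the scenarios with $|\zeta_0-\tau^*|\le h$ and $\zeta_j\in\Lambda(u)$. Let $N_0^h(\tau)$ count those with $\tau^*-h\le\zeta_0\le\tau$. The same comparison applies with
\[
Y(\tau,w)=B_0\bigl(N_0^h(\tau)\bigr)+\sum_{j=1}^{2n}B_j\bigl(N_j^h(u_j(w))\bigr).
\]
By (W2) and (W3), $\E N_0^h(\tau^*+h)\le ChS$ and $\E N_j^h(2\ell)\le Ch\lambda S/n$. Maximizing each summand separately gives $\E\sup Y\le C\sqrt{hS}+C\sqrt{h\lambda nS}$, which proves~\eqref{eq:remainder}.
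\end{proof}

The next lemma shows that the vertices of an independent set can exploit the sample simultaneously.

\begin{lemma}\label{lem:lower}
For a window instance, let $\Psi=\max_\sigma Z(\tau^*,w^\sigma)-Z^\circ$. With probability at least $39/40$,
\[
\Psi\ge\frac k4\sqrt{q/S}-C\sqrt{\lambda/S}.
\]
\end{lemma}

\begin{proof}
Put $\varphi_\sigma=\chi(\tau^*,w^\sigma)-\chi(\tau^*,w^\circ)$ and $E=\bigcup_{i\in J}(E_i^0\cup E_i^1)$. Let $A$ be the event that $\zeta_j\in\Lambda(2\ell)$ for some $j\in[2n]$. Then $E\subseteq A$, $P(A)\le4C_0\lambda$, and every $\varphi_\sigma$ vanishes outside $A$.

The $2k$ events forming $E$ are disjoint. A scenario in $E_i^e$ is satisfied at $(\tau^*,w^\sigma)$ exactly when $\sigma_i=e$. Therefore
\begin{equation}\label{eq:split}
\varphi_\sigma=\sum_{i\in J}\ind_{E_i^{\sigma_i}}-\ind_E\,\chi(\tau^*,w^\circ)+\ind_{E^c}\,\varphi_\sigma.
\end{equation}
Choose $\hat\sigma_i\in\{0,1\}$ to maximize $(P_S-P)(E_i^{\hat\sigma_i})$. We apply $P_S-P$ to the three terms of~\eqref{eq:split} at $\sigma=\hat\sigma$ and take expectations.

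\smallskip
\noindent\textbf{First term.} Fix $i$, and let $q_e=P(E_i^e)\ge q$. The variable $D=S(P_S-P)(\ind_{E_i^1}-\ind_{E_i^0})$ is a sum of $S$ i.i.d.\ centered variables. Each is bounded by $2$ in absolute value and has variance
\[
\nu=q_0+q_1-(q_1-q_0)^2\ge2\min\{q_0,q_1\}\ge2q.
\]
Since $S\nu\ge2$, we have $\E D^4\le4S\nu+3(S\nu)^2\le5(S\nu)^2$. H\"older's inequality gives
\[
\E|D|\ge(\E D^2)^{3/2}(\E D^4)^{-1/2}\ge\sqrt{2Sq/5}.
\]
Thus vertex $i$ contributes $\E|D|/(2S)\ge\frac14\sqrt{q/S}$.

\smallskip
\noindent\textbf{Other terms.} The second term does not depend on $\sigma$, so it contributes zero. For the third, condition on the indices and values of the scenarios in $E$. These determine $\hat\sigma$, and the remaining scenarios are i.i.d.\ with law $P(\cdot\mid E^c)$. The conditional expectation of $(P_S-P)(\ind_{E^c}\varphi_{\hat\sigma})$ is then $P(E)-P_S(E)$ times the mean of $\varphi_{\hat\sigma}$ under $P(\cdot\mid E^c)$. This mean lies in $[-1,1]$, and $\E|P_S(E)-P(E)|\le\sqrt{P(E)/S}$. Hence
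\[
\E\Psi\ge\frac k4\sqrt{q/S}-\sqrt{P(A)/S}.
\]

Resampling one scenario changes $\Psi$ by at most $2/S$, and only if the old or the new scenario lies in $A$. Lemma~\ref{lem:tools}(b) gives $\operatorname{Var}\Psi\le4P(A)/S$. Chebyshev's inequality finishes the proof.
\end{proof}

\subsection{From Fluctuations to Optimal Values}

\begin{theorem}\label{thm:value}
Consider any construction of Section~\ref{sec:instances}, and let $r=r(d,S)$ be as in Table~\ref{tab:classes}. There are constants $c_1,C_1,K>0$, depending only on $\alpha$, with the following property. For every graph $G$ and every $S\ge Kn$, with probability at least $0.9$, both $v_S$ and $v_S^\circ$ are finite and
\begin{equation}\label{eq:value}
c_1\frac kn-C_1\eta\ \le\ \frac{v_S^\circ-v_S}{r}\ \le\ C_1\Bigl(\sqrt{\frac kn}+\eta\Bigr),
\qquad\text{where }\eta:=n^{-1/2}+(n/S)^{1/4}.
\end{equation}
\end{theorem}

\begin{proof}
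Let $h=C'\sqrt{n/S}$, where $C'$ is chosen below, and take $K$ so large that $h\le c_0$. Denote the suprema in~\eqref{eq:upper} and~\eqref{eq:remainder} by $U$ and $R$. Put $L=\Psi-\frac k8\sqrt{q/S}$. By Chebyshev's and Markov's inequalities and Lemmas~\ref{lem:upper} and~\ref{lem:lower}, with probability at least $0.9$,
\begin{equation}\label{eq:good}
|Z^\circ|\le\frac C{\sqrt S},\qquad U\le C\rho\sqrt{\frac kn},\qquad
R\le C\sqrt h\,(S^{-1/2}+\rho),\qquad L\ge c\rho\frac kn-\frac{C\rho}{\sqrt n}.
\end{equation}
We work on this event. For $|\tau-\tau^*|\le h$, conditions (W2) and (W4) give
\begin{align}
|p_S(\tau,w^\circ)-a(\tau)-Z^\circ|&\le R,\label{eq:ref}\\
L-R\ \le\ \max_{w\in\W}p_S(\tau,w)-a(\tau)-Z^\circ&\le U+R.\label{eq:best}
\end{align}
Since $h\le1$ and $\lambda\le1$, we have $|Z^\circ|+U+R\le C\sqrt{n/S}$ with $C$ independent of $C'$. Choose $C'>C/c_0$. Then $(\tau^*+h,w^\circ)$ is feasible for Problem~\eqref{p:saa}, and no point with $\tau=\tau^*-h$ is feasible. As $p_S$ is nondecreasing in $\tau$ and the feasible set is compact, both minima are attained and
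\[
\tau^*-h<v_S\le v_S^\circ\le\tau^*+h.
\]

The function $\max_wp_S(\cdot,w)$ is at least $1-\alpha$ at $v_S$ and is smaller than $1-\alpha$ to the left of $v_S$. By~\eqref{eq:best} and the continuity of $a$,
\[
L-R\le1-\alpha-Z^\circ-a(v_S)\le U+R.
\]
In the same way, \eqref{eq:ref} gives $|1-\alpha-Z^\circ-a(v_S^\circ)|\le R$. Subtracting,
\[
L-2R\le a(v_S^\circ)-a(v_S)\le U+2R.
\]
By (W2), the middle expression lies between $c_0(v_S^\circ-v_S)$ and $C_0(v_S^\circ-v_S)$. Finally, $\rho\ge c(n/S)^{2/3}$ in every construction, so
\[
R\le Cn^{-1/2}(n/S)^{3/4}+C\rho\,(n/S)^{1/4}\le C\rho\eta.
\]
Combining these bounds with~\eqref{eq:good} and $\rho\asymp r$ proves~\eqref{eq:value}.
\end{proof}

\section{A Single Gaussian Constraint}\label{sec:median}

Kataoka's constraint $\Pr\{\xi^\top v\le\tau\}\ge1-\alpha$, with $\xi$ standard normal, is convex in $(v,\tau)$ for $\alpha\le1/2$. At $\alpha=1/2$ it reduces to $\tau\ge0$, and its SAA bounds an empirical median by $\tau$. In this model the gain from sampling grows with $\|v\|$. We therefore reduce from norm maximization, in the spirit of~\cite{BeR,Brieden}.

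Take a label cover instance as in Lemma~\ref{lem:hard}(c), with vertex classes $V_1,V_2$, alphabets $\Sigma_1,\Sigma_2$, and maps $\pi_e$. Let $\mathcal P$ be the polytope of nonnegative arrays $\mu$, indexed by vertex--label pairs, such that
\[
\sum_{a\in\Sigma_1}\mu_{ia}\le1\quad(i\in V_1),\qquad
\mu_{jb}=\sum_{a:\,\pi_e(a)=b}\mu_{ia}\quad(e=ij,\ b\in\Sigma_2).
\]
Define the vector $z(\mu)=(\mu_{jb})_{j\in V_2,\,b\in\Sigma_2}\big/\lceil\sqrt{|V_2|}\rceil$.

Given $\mu\in\mathcal P$, label the vertices independently according to $\mu$, assigning any leftover probability arbitrarily. An edge $ij$ is then satisfied with probability at least $\sum_b\mu_{jb}^2$. All vertices of $V_2$ have the same degree, so $\|z(\mu)\|^2$ is at most the value of the instance. Conversely, a labeling that satisfies every edge gives $\mu\in\mathcal P$ with $\|z(\mu)\|\ge1/2$.

Let $N$ be the smallest perfect square that is at least the number of entries of $\mu$. For a rational $\theta\in(0,1)$, consider
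\begin{equation}\label{p:median}
\min\Bigl\{\tau:\ |\tau|\le1,\ \mu\in\mathcal P,\ y\in\bigl[-\tfrac\theta{\sqrt N},\tfrac\theta{\sqrt N}\bigr]^N,\ \
\Pr\{\xi^\top(z(\mu),y)\le\tau\}\ge\tfrac12\Bigr\}.
\end{equation}
This instance belongs to $\cl M$, and $N\le d\le3N$. The origin solves~\eqref{p:median} and is feasible for its SAA, so we set $v_S^\circ=0$.

\begin{theorem}\label{thm:median}
There are absolute constants $c_2,C_2>0$, and a constant $K_\theta$ for each $\theta$, with the following property. Let $d\ge K_\theta$, $S\ge K_\theta d$, and $r=\sqrt{d/S}$. With probability at least $0.9$, the SAA of~\eqref{p:median} satisfies $-v_S\le C_2r$, and also:
\begin{itemize}
\item[(a)] $-v_S\le C_2\theta r$, if the label cover value is at most $\theta^2$;
\item[(b)] $-v_S\ge c_2\sqrt\theta\,r$, if the label cover value is $1$.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{(a).} Write $v=(z(\mu),y)$. By Lemma~\ref{lem:tools}(c), with probability at least $0.99$ we have $|P_S-P|\le Cr\le1/4$ on all halfspaces. A sample-feasible point with $\tau<0$ then has $v\ne0$ and $\Phi(\tau/\|v\|)\ge1/2-Cr$. This gives $-\tau\le Cr\|v\|$. We always have $\|v\|\le\sqrt2$, which proves the general bound. In case (a), $\|v\|\le\sqrt2\,\theta$.

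\smallskip
\noindent\textbf{(b).} Fix $z=z(\mu)$ with $1/2\le\|z\|\le1$. By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of the discrete cube. Greedy packing thus gives a set $\mathcal Y\subseteq\{\pm\theta/\sqrt N\}^N$ of at least $e^{N/8}$ points, at pairwise Euclidean distance at least $\theta$.

The vectors $v_y=(z,y)$, $y\in\mathcal Y$, have a common norm of at most $\sqrt2$. Their pairwise angles are therefore at least $\theta/\sqrt2$, and the signs of $\xi^\top v_y$ and $\xi^\top v_{y'}$ differ with probability at least $\theta/5$. Let
\[
\omega_y=\bigl(\operatorname{sign}\langle\xi^s,v_y\rangle\bigr)_{s\in[S]}.
\]
By Chernoff's bound and a union bound, all distinct pairs satisfy $\|\omega_y-\omega_{y'}\|^2\ge2\theta S/5$, with probability at least $1-4^Ne^{-\theta S/40}\ge1/2$.

Almost surely,
\[
\Psi:=\max_{y\in\mathcal Y}P_S\{\xi^\top v_y\le0\}-\frac12=\frac1{2S}\max_{y\in\mathcal Y}\sum_{s=1}^S(-\omega_{y,s}).
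\]
Multiplying each scenario by an independent random sign preserves the law of the sample. We may thus insert such signs in the last sum and condition on the scenarios. The conditional expectation is always nonnegative. On the separation event, Lemma~\ref{lem:tools}(d) applies. Consequently,
\[
\E\Psi\ge\frac cS\min\bigl\{\sqrt{\theta SN},\,\theta S\bigr\}\ge c\sqrt\theta\,r.
\]
Lemma~\ref{lem:tools}(b) gives $\operatorname{Var}\Psi\le1/S=r^2/d$. Hence $\Psi\ge c'\sqrt\theta\,r$ with probability at least $0.95$, for an absolute constant $c'>0$.

For $\tau<0$, the slab $\{\tau<\xi^\top v_y\le0\}$ has probability at most $|\tau|$, because $\|v_y\|\ge1/2$. Apply the second inequality of Lemma~\ref{lem:tools}(c) to the class of all slabs. With probability at least $0.99$, the maximizing $y$ satisfies
\[
P_S\{\xi^\top v_y\le\tau\}\ge\tfrac12+\Psi-2|\tau|-Cr^2\log(1/r).
\]
For $K_\theta$ large, the right side is at least $1/2$ at $\tau=-c'\sqrt\theta\,r/4$. This proves (b).
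\end{proof}

\section{From Sampling Gaps to Hardness}\label{sec:hardness}

An algorithm receives the deterministic data and can read the binary expansions of the scenarios. We measure its running time against $S$ and the length of the deterministic data. It may also be given the law of $\xi$ and a solution of Problem~\eqref{p:true}, since our reductions know both. A \emph{sample size rule} is a polynomially bounded function $S(d)$ that is computable in time polynomial in $d$.

A \emph{bound verifier} is a deterministic polynomial-time algorithm that additionally receives a number $\underline v$ and a string, both of polynomial length, and accepts only if $\underline v\le v_S$. Checking a branch-and-cut proof is an example.

\begin{theorem}\label{thm:main}
Fix a class from Table~\ref{tab:classes} and a rational risk level allowed for it. There are constants $c,C,K>0$ such that the following hold for every sample size rule $S(d)\ge Kd$, with $r=r(d,S(d))$.
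\begin{itemize}
\item[(a)] Suppose a randomized polynomial-time algorithm returns a number within $cr$ of $v_S$ with probability at least $2/3$, on every instance of the class. Then $\mathrm{NP}\subseteq\mathrm{BPP}$. The probability is over the sample and the coins of the algorithm.
\item[(b)] Suppose there is a bound verifier such that on every instance of the class, with probability at least $2/3$, it accepts some $\underline v\ge v_S-cr$ together with some string. Then $\mathrm{coNP}\subseteq\mathrm{AM}$, and the polynomial hierarchy collapses.
\item[(c)] Parts (a) and (b) remain true when only the instances of Sections~\ref{sec:instances} and~\ref{sec:median} with $d\ge K$ are allowed. On these, $0\le v_S^\circ-v_S\le Cr$ with probability at least $0.9$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\Gamma=v_S^\circ-v_S$. We first choose an NP-hard promise problem and a constant $c$ such that, with probability at least $0.9$,
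\begin{equation}\label{eq:gap}
\Gamma\ge6cr\ \text{ on yes-instances},\qquad \Gamma\le cr\ \text{ on no-instances}.
\end{equation}
Inputs of bounded size can be solved by enumeration, so we may assume that $d$ is large.

For $\cl U,\cl G,\cl R,\cl L$, set $c=c_1/48$. Choose $\varepsilon$ small and $K$ large enough that $C_1(\sqrt\varepsilon+\eta)\le c$ for large $n$. Theorem~\ref{thm:value} gives~\eqref{eq:gap} for the problem in Lemma~\ref{lem:hard}(a). For $\cl M$, fix $\theta$ with $c_2\sqrt\theta\ge6C_2\theta$, and set $c=C_2\theta$. Theorem~\ref{thm:median} gives~\eqref{eq:gap} for the problem in Lemma~\ref{lem:hard}(c) with $\varepsilon=\theta^2$.

In all cases, the instance is built in polynomial time. Any polynomial number of digits of the sample can be generated in polynomial time, with exponentially small error in total variation. These digits determine $v_S^\circ$ within $cr/2$ with probability $1-o(1)$, because the relevant scenario entries have bounded densities near the window endpoints. We allot a total failure probability of $0.01$ to these two steps. Let $\tilde v$ be a rational threshold, computed from these digits, within $cr$ of $v_S^\circ-\frac72cr$.

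\smallskip
\noindent\textbf{(a).} Draw the sample, run the algorithm, and answer ``yes'' if its output is less than $\tilde v$. Suppose that the algorithm succeeds and~\eqref{eq:gap} holds. The output is then at most $v_S^\circ-5cr$ on a yes-instance and at least $v_S^\circ-2cr$ on a no-instance. Thus the answer is correct with probability at least $2/3-0.11>0.55$. Independent repetition gives $\mathrm{NP}\subseteq\mathrm{BPP}$.

\smallskip
\noindent\textbf{(b).} Arthur draws the digits of the sample with public coins. Merlin sends $\underline v$ and a string. Arthur accepts if the verifier accepts and $\underline v>\tilde v$. On a no-instance, Merlin can make Arthur accept with probability at least $0.55$. On a yes-instance, \eqref{eq:gap} limits this probability to $0.11$. Hence $\mathrm{coNP}\subseteq\mathrm{AM}$, which collapses the polynomial hierarchy to its second level~\cite{BHZ}.

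\smallskip
\noindent\textbf{(c).} The reductions use no other instances. The bound on $\Gamma$ follows from Theorem~\ref{thm:value} with $k\le n$, and from Theorem~\ref{thm:median}.
\end{proof}

Part (a) covers algorithms that return a feasible point within $cr$ of optimality, since they can report its objective value. The next theorem shows that even a small share of the available improvement is hard to obtain.

\begin{theorem}\label{thm:ratio}
Fix one of the classes $\cl U,\cl G,\cl R,\cl L$, a rational $\alpha\in(0,1)$, and a sample size rule. Suppose a randomized polynomial-time algorithm, on every instance of that class from Section~\ref{sec:instances}, returns with probability at least $2/3$ a feasible point $x$ of Problem~\eqref{p:saa} such that
\[
v_S^\circ-f(x)\ge\gamma\,(v_S^\circ-v_S).
\]
Then $\mathrm{NP}\subseteq\mathrm{BPP}$ in each of the following cases:
\begin{itemize}
\item[(a)] $\gamma\in(0,1]$ is a constant and $S(d)\ge K_\gamma d$, where $K_\gamma$ depends only on $\gamma$ and $\alpha$;
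\item[(b)] $\gamma=d^{-1/2+\varepsilon}$ for a fixed $\varepsilon\in(0,1/2)$, and $S(d)\ge d^3$.
\end{itemize}
\end{theorem}

\begin{proof}
When the algorithm succeeds, its improvement $\Delta=v_S^\circ-f(x)$ satisfies $\gamma\Gamma\le\Delta\le\Gamma$. As in the preceding proof, it suffices to separate the yes- and no-instances by $\Delta$ on the event~\eqref{eq:value}.

\smallskip
\noindent\textbf{(a).} Use Lemma~\ref{lem:hard}(a) with a parameter $\varepsilon'$, and choose $\varepsilon'$ and $K_\gamma$ such that $C_1(\sqrt{\varepsilon'}+\eta)\le\gamma c_1/16$ for large $n$. Then $\Delta\ge\gamma c_1r/8$ on yes-instances, and $\Delta\le\gamma c_1r/16$ on no-instances.

\smallskip
\noindent\textbf{(b).} Now $\eta\le2n^{-1/2}$. Use Lemma~\ref{lem:hard}(b) with parameter $\varepsilon/4$. For large $n$, we get $\Delta\ge c\,r\,n^{-1/2+3\varepsilon/4}$ on yes-instances, and $\Delta\le C\,r\,n^{-1/2+\varepsilon/8}$ on no-instances.
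\end{proof}

Three comments clarify the scope of Theorems~\ref{thm:main} and~\ref{thm:ratio}.
\begin{itemize}
\item[(i)] The theorems apply to every polynomial-time implementation of the methods in~\cite{LJJ,JX,WJKB}, regardless of initialization, restarts, or penalty schedule. They are worst-case statements over the deterministic data and average-case statements over the scenarios. They do not predict the gaps on a particular benchmark.
\item[(ii)] Theorems~\ref{thm:value} and~\ref{thm:median} place no upper limit on $S$, and the reductions take time polynomial in $S$ and the input length. A polynomial-time SAA solver that required $S=2^{d^{o(1)}}$ scenarios would thus still give randomized subexponential algorithms for all of NP.
\item[(iii)] In our instances of the classes $\cl U,\cl R,\cl L$, the probability $p$ depends on $\tau$ alone, with a slope of constant order. Each improvement in the sampled objective therefore causes a proportional loss of true reliability. The computationally hard part of the SAA is entirely overfitting.
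\end{itemize}

\section{Conclusion}\label{sec:conclusion}

Replacing a convex chance constraint by its sample average can make the problem NP-hard under randomized reductions, even for independent uniform or Gaussian entries and any polynomial number of scenarios. On our instances, the hardness reaches the order of the error that one gets by reusing the true solution. It affects both feasible solutions and certified lower bounds. The constructions need a direction along which the true probability is constant, or nearly so, while the exploitable sampling noise changes. We have not found such a direction for log-concave right-hand sides or for a single Gaussian constraint with $\alpha<1/2$. Whether those sampled problems can be solved exactly in time polynomial in $d$ and $S$ is left open.

\begin{thebibliography}{99}\small
\bibitem{AK} E.~Amaldi and V.~Kann. The complexity and approximability of finding maximum feasible subsystems of linear relations. \emph{Theoret. Comput. Sci.} 147, 1995.
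\bibitem{ALMSS} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM} 45, 1998.
\bibitem{BM} P.~Bartlett and S.~Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. \emph{J. Mach. Learn. Res.} 3, 2002.
\bibitem{BV} R.~Beier and B.~V\"ocking. Typical properties of winners and losers in discrete optimization. \emph{SIAM J. Comput.} 35, 2006.
\bibitem{BeR} M.~Bellare and P.~Rogaway. The complexity of approximating a nonlinear program. \emph{Math. Program.} 69, 1995.
\bibitem{BR} S.~Benati and R.~Rizzi. A mixed integer linear programming formulation of the optimal mean/value-at-risk portfolio problem. \emph{European J. Oper. Res.} 176, 2007.
\bibitem{BRS} H.~Bennett, D.~Reichman, and I.~Shinkar. On percolation and NP-hardness. \emph{Random Structures Algorithms} 54, 2019.
\bibitem{BHZ} R.~Boppana, J.~H\aa stad, and S.~Zachos. Does co-NP have short interactive proofs? \emph{Inform. Process. Lett.} 25, 1987.
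\bibitem{BBL} S.~Boucheron, O.~Bousquet, and G.~Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.} 9, 2005.
\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{Brieden} A.~Brieden. Geometric optimization problems likely not contained in APX. \emph{Discrete Comput. Geom.} 28, 2002.
\bibitem{CLP} Y.~Cui, J.~Liu, and J.-S.~Pang. Nonconvex and nonsmooth approaches for affine chance-constrained stochastic programs. \emph{Set-Valued Var. Anal.} 30, 2022.
\bibitem{CWZ} F.~Curtis, A.~W\"achter, and V.~Zavala. A sequential algorithm for solving nonlinear optimization problems with chance constraints. \emph{SIAM J. Optim.} 28, 2018.
\bibitem{Feige} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM} 45, 1998.
\bibitem{Hastad} J.~H\aa stad. Clique is hard to approximate within $n^{1-\varepsilon}$. \emph{Acta Math.} 182, 1999.
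\bibitem{JX} N.~Jiang and W.~Xie. ALSO-X and ALSO-X+: better convex approximations for chance constrained programs. \emph{Oper. Res.} 70, 2022.
\bibitem{KL} R.~Kannan and J.~Luedtke. A stochastic approximation method for approximating the efficient frontier of chance-constrained nonlinear programs. \emph{Math. Program. Comput.} 13, 2021.
\bibitem{Kataoka} S.~Kataoka. A stochastic programming model. \emph{Econometrica} 31, 1963.
\bibitem{KMS1} S.~Khot, D.~Minzer, and M.~Safra. On independent sets, 2-to-2 games, and Grassmann graphs. \emph{Proc. STOC}, 2017.
\bibitem{KMS2} S.~Khot, D.~Minzer, and M.~Safra. Pseudorandom sets in Grassmann graph have near-perfect expansion. \emph{Ann. of Math.} 198, 2023.
\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{LJJ} Z.~Li, N.~Jiang, and R.~Jiang. Solving chance constrained programs via a penalty based difference of convex approach. arXiv:2603.13129, 2026.
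\bibitem{LA} J.~Luedtke and S.~Ahmed. A sample approximation approach for optimization with probabilistic constraints. \emph{SIAM J. Optim.} 19, 2008.
\bibitem{LAN} J.~Luedtke, S.~Ahmed, and G.~Nemhauser. An integer programming approach for linear programs with probabilistic constraints. \emph{Math. Program.} 122, 2010.
\bibitem{MOP} A.~Munteanu, S.~Omlor, and J.~Phillips. Hardness of high-dimensional linear classification. arXiv:2603.19061, 2026.
\bibitem{PAS} B.~Pagnoncelli, S.~Ahmed, and A.~Shapiro. Sample average approximation method for chance constrained programming: theory and applications. \emph{J. Optim. Theory Appl.} 142, 2009.
\bibitem{PLW} A.~Pe\~na-Ordieres, J.~Luedtke, and A.~W\"achter. Solving chance-constrained problems via a smooth sample-based nonlinear approximation. \emph{SIAM J. Optim.} 30, 2020.
\bibitem{Prekopa} A.~Pr\'ekopa. \emph{Stochastic Programming}. Kluwer, 1995.
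\bibitem{QADW} F.~Qiu, S.~Ahmed, S.~Dey, and L.~Wolsey. Covering linear programming with violations. \emph{INFORMS J. Comput.} 26, 2014.
\bibitem{Raz} R.~Raz. A parallel repetition theorem. \emph{SIAM J. Comput.} 27, 1998.
\bibitem{Talagrand} M.~Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, 2014.
\bibitem{WJKB} P.~Wang, R.~Jiang, Q.~Kong, and L.~Balzano. A proximal DC algorithm for sample average approximation of chance constrained programming. arXiv:2301.00423, 2023.
\bibitem{Zuckerman} D.~Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. \emph{Theory Comput.} 3, 2007.
\end{thebibliography}

\appendix
\section{Preliminaries on Gap Problems and Empirical Processes}\label{sec:prelim}

A label cover instance consists of a bipartite graph on $V_1\cup V_2$, alphabets $\Sigma_1$ and $\Sigma_2$, and a map $\pi_e:\Sigma_1\to\Sigma_2$ for each edge. A labeling satisfies $e=ij$ if $\pi_e$ sends the label of $i$ to the label of $j$. The value of the instance is the largest fraction of edges that a labeling satisfies.

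\begin{lemma}\label{lem:hard}
For every sufficiently small fixed $\varepsilon>0$, it is NP-hard to distinguish the following yes- and no-instances. Here $k$ is the independence number of a graph with $n$ vertices.
\begin{itemize}
\item[(a)] Yes: $k\ge n/4$. No: $k\le\varepsilon n$.
\item[(b)] Yes: $k\ge n^{1-\varepsilon}$. No: $k\le n^\varepsilon$.
\item[(c)] Yes: a label cover instance has value $1$. No: it has value at most $\varepsilon$. The graph is biregular, and the alphabet sizes depend only on $\varepsilon$.
\end{itemize}
\end{lemma}

Part (a) follows from the 2-to-2 games theorem~\cite{KMS1,KMS2}, which allows any constant below $1-1/\sqrt2$ in place of $1/4$. Part (b) is proved in~\cite{Hastad,Zuckerman}. Part (c) follows from~\cite{ALMSS,Raz}; see~\cite{Feige} for the regular version.

All function classes in this paper are semialgebraic families, so the suprema below are measurable in our applications.

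\begin{lemma}\label{lem:tools}
Let $\xi^1,\dots,\xi^S$ be i.i.d.\ with law $P$. The constants $c,C$ below are absolute.
\begin{itemize}
\item[(a)] Let $\{\varphi_x\}$ be a class of bounded functions containing zero. Suppose that, given the sample, $Y$ is a centered Gaussian process with
\[
\sum_s\bigl(\varphi_x(\xi^s)-\varphi_{x'}(\xi^s)\bigr)^2\le\operatorname{Var}(Y_x-Y_{x'})\quad\text{for all }x,x'.
\]
Then $\E\sup_x|(P_S-P)\varphi_x|\le(6/S)\,\E\sup_xY_x$.
\item[(b)] If $\Psi$ is a function of the sample and $\Psi^{(s)}$ is its value after resampling $\xi^s$, then $\operatorname{Var}\Psi\le\frac12\sum_s\E(\Psi-\Psi^{(s)})^2$.
\item[(c)] For a class of sets of VC dimension at most $D$, where $1\le D\le S/3$, with probability at least $0.99$ every member $A$ satisfies
\[
|P_S(A)-P(A)|\le C\sqrt{D/S},\qquad P_S(A)\le2P(A)+C(D/S)\log(S/D).
\]
Halfspaces and slabs in $\R^d$ have VC dimension $O(d)$.
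\item[(d)] Let $\Omega\subseteq[-1,1]^S$ be finite, with pairwise Euclidean distances at least $\delta$, and let $\epsilon_s$ be independent uniform signs. Then
\[
\E\max_{\omega\in\Omega}\sum_s\epsilon_s\omega_s\ge c\min\bigl\{\delta\sqrt{\log|\Omega|},\,\delta^2\bigr\}.
\]
\end{itemize}
\end{lemma}

Part (a) combines three standard steps with the Sudakov--Fernique inequality~\cite{LT,BLM}. Symmetrization costs a factor $2$, passing to Gaussian multipliers costs $\sqrt{\pi/2}$, and removing the absolute value costs $2$. Part (b) is the Efron--Stein inequality~\cite{BLM}. Part (c) consists of the additive and relative Vapnik--Chervonenkis inequalities~\cite{BBL}. Part (d) is Talagrand's Sudakov minoration for Bernoulli processes~\cite{Talagrand}.

\end{document}
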